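# How much can inexact steps accelerate the fixed matrix iteration for linear inequalities?

Claude

*Autonomous unpublished manuscript*

**Abstract** The fixed matrix iteration of Dax finds a least squares solution of $A\mathbf x\ge\mathbf b$ by solving a sequence of linear least squares problems with the same matrix. Solving these problems inexactly is usually seen as accepting more iterations in return for cheaper ones. We ask whether it can reduce the number of iterations, and by how much. The question is answered for inconsistent systems in $n$ unknowns with a nondegenerate solution, taking the worst starting point near that solution. One Gauss–Seidel sweep can be asymptotically faster than the exact solve by a factor arbitrarily close to $n$, and never by more. For stationary linear solvers with a fixed relative error $0<\eta<1$, the largest asymptotic gain is of exact order $n^a$, where $a=(2/\pi)\arcsin\eta$. If the error need only be reduced by a factor $\varepsilon$, these orders hold with $\min\{n,\ln(1/\varepsilon)\}$ in place of $n$. When the inner errors may vary freely from step to step, the supremum of the asymptotic gain is $(1+\eta)^n/(1-\eta)^{n-1}$.

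**Keywords** Linear inequalities · Least deviation problem · Fixed matrix iteration · Gauss–Seidel iteration · Inexact steps · Comparison theorems · Numerical range

## 1 Introduction

Let $A$ be a real $m\times n$ matrix of rank $n$, and let $\mathbf b\in\mathbb R^m$. A least squares solution of $A\mathbf x\ge\mathbf b$, in the sense of Han [8], solves the least deviation problem

$$\text{minimize}\quad F(\mathbf x)=\|(\mathbf b-A\mathbf x)_+\|^2. \tag{1.1}$$

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\mathbf v\|_C^2=\mathbf v^TC\mathbf v$. Put $B=A^TA$. The fixed matrix iteration of Dax [5] has the form

$$\mathbf y_k=(\mathbf b-A\mathbf x_k)_+,\qquad \mathbf u_k=B^{-1}A^T\mathbf y_k,\qquad \mathbf x_{k+1}=\mathbf x_k+\mathbf u_k. \tag{1.2}$$

Thus the step $\mathbf u_k$ is the exact minimizer of $\|A\mathbf u-\mathbf y_k\|$.

At the end of Section 3 of [5], this method is compared with an iteration that makes only one Gauss–Seidel sweep on the same subproblem. Since a sweep merely approximates $\mathbf u_k$, the exact step is expected there to be much faster. It certainly can be. Our question concerns the opposite direction: *can an inexact step give faster convergence than the exact one, and what is the largest possible gain?*

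Let $0<\eta<1$. An iteration $\mathbf x_{k+1}=\mathbf x_k+\tilde{\mathbf u}_k$ is called **$\eta$-accurate** if

$$\|\tilde{\mathbf u}_k-\mathbf u_k\|_B\le\eta\|\mathbf u_k\|_B\quad\text{for all }k, \tag{1.3}$$

where $\mathbf u_k$ is the exact step at the current point. It is called **stationary** if, for a fixed nonsingular matrix $M$,

$$\tilde{\mathbf u}_k=M^{-1}A^T\mathbf y_k,\qquad \|I-M^{-1}B\|_B\le\eta. \tag{1.4}$$

The Gauss–Seidel iteration takes for $M$ the lower triangular part of $B$. It satisfies (1.4) with some $\eta<1$ that depends on $A$. We use the abbreviations

$$\varphi=\arcsin\eta,\qquad a=\frac{2\varphi}{\pi},\qquad q=\frac{1+\eta}{1-\eta},\qquad g=(1+\eta)q^{n-1}.$$

The comparison is made on **regular** problems. This means that $F$ has a minimizer $\mathbf x^*$ at which no inequality holds as an equality, and at which the violated rows have rank $n$. Regularity is the generic situation for inconsistent systems.

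Speed is measured in two ways, each for the worst starting point near $\mathbf x^*$. The first is the relaxation time $\tau=1/(1-\rho)$, where $\rho$ is the asymptotic convergence factor. The second is the number of iterations, $k(\varepsilon)$, needed to reduce the error by a factor

$$\varepsilon=e^{-\ell},\qquad \ell\ge1 .$$

A subscript $*$ refers to the exact iteration (1.2). The results are summarized in Table 1. The term $\ell$ in the last denominator matters only for methods that already reduce the error by a constant factor per step.

**Table 1** The largest gain on regular problems with $n$ unknowns. Implied constants depend only on $\eta$, and are absolute in the first row.

| Inner solver | $\sup\,\tau_*/\tau$ | $\sup\,k_*(\varepsilon)/(k(\varepsilon)+\ell)$ |
|---|---|---|
| One Gauss–Seidel sweep | $n$ | order $\min\{n,\ell\}$ |
| Stationary, $\eta$-accurate | order $n^a$ | order $\min\{n,\ell\}^a$ |
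| Any $\eta$-accurate rule | $g$ | at most order $\min\{g,\ell\}$; order $\ell$ for large $n$ |

An inexact version of (1.2), with LSQR as inner solver, was proposed and shown to converge by Lei [11]. For linear systems, the effect of inner errors is analyzed in, e.g., [7]. The classical comparison theorems say that more accurate inner solves do not hurt, but they require sign conditions [10, 17]. Comparison theorems for Hermitian positive definite two-stage methods are given in [4]. Without sign conditions, a block iteration can be slower than the point iteration, as is also known for Gaussian Gibbs samplers [16].

The closest quantitative results that we know come from Markov processes. Replacing an exact conditional update by a *reversible* one of accuracy $\eta$ improves the spectral gap by at most the factor $1+\eta$, see [1, 14]. The same factor holds here for symmetric $M$. On the other hand, an unrestricted skew-symmetric drift can raise the smallest decay rate of a linear diffusion to the mean of all the rates [12], see also [2]. The trace argument behind that limit gives $\tau_*/\tau\le(1+\eta)n$ for stationary solvers. Table 1 replaces this estimate by the exact constant for Gauss–Seidel and the exact exponent for each $\eta$. We are not aware of earlier sharp bounds of this kind for nonsymmetric or nonstationary inner solvers.

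Section 2 collects the basic properties of inexact iterations. Sections 3, 4 and 5 treat the three rows of Table 1. Section 6 gives a system with integer data on which the gain is visible at an ordinary tolerance.

## 2 Inexact iterations

The first observation does not require regularity.

**Lemma 1** *Every $\eta$-accurate iteration satisfies*

$$F(\mathbf x_{k+1})\le F(\mathbf x_k)-(1-\eta^2)\|\mathbf u_k\|_B^2, \tag{2.1}$$

$$\|\mathbf x_k-\mathbf x_0\|_B^2\le qk\,\big(F(\mathbf x_0)-F(\mathbf x_k)\big). \tag{2.2}$$

*Proof* Since $\mathbf b-A\mathbf x_{k+1}\le\mathbf y_k-A\tilde{\mathbf u}_k$, and $A\mathbf u_k$ is the projection of $\mathbf y_k$ on Range$(A)$,

$$F(\mathbf x_{k+1})\le\|\mathbf y_k-A\tilde{\mathbf u}_k\|^2=F(\mathbf x_k)-\|\mathbf u_k\|_B^2+\|\tilde{\mathbf u}_k-\mathbf u_k\|_B^2 .$$

This gives (2.1). Also $\|\mathbf x_k-\mathbf x_0\|_B^2\le k(1+\eta)^2\sum_{i<k}\|\mathbf u_i\|_B^2$, and summing (2.1) gives (2.2). □

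Assume now that the problem is regular. Let $N^*$ be the diagonal $0$–$1$ matrix that marks the violated rows at $\mathbf x^*$, and define

$$S=A^TN^*A,\qquad \mathbf e_k=\mathbf x_k-\mathbf x^*.$$

Then $0\prec S\preceq B$. Choose an ellipsoid $\mathbb V=\{\mathbf x:\|\mathbf x-\mathbf x^*\|_S\le\delta_0\}$ on which no residual changes sign. For $\mathbf x_k\in\mathbb V$ we have

$$F(\mathbf x_k)=F(\mathbf x^*)+\|\mathbf e_k\|_S^2,\qquad A^T\mathbf y_k=-S\mathbf e_k. \tag{2.3}$$

By convexity, $\mathbf x^*$ is the only minimizer, $\mathbb V$ is a level set of $F$, and all level sets are bounded. By (2.1), the gradients $\nabla F(\mathbf x_k)=-2B\mathbf u_k$ tend to zero. Hence an $\eta$-accurate iteration converges to $\mathbf x^*$ from any starting point. Once in $\mathbb V$ it stays there, and $\|\mathbf e_k\|_S$ does not increase.

To see that regularity is generic, suppose that all $n\times n$ submatrices of $A$ are nonsingular and that the system is inconsistent. The vector $\mathbf y^*=(\mathbf b-A\mathbf x^*)_+$ is nonzero and $A^T\mathbf y^*=\mathbf 0$, so more than $n$ rows are violated. The point $\mathbf x^*$ is their least squares solution. An equality in any other row therefore confines $\mathbf b$ to one of finitely many hyperplanes.

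For a given rule of choosing the steps, the precise definitions of our two measures are

$$\rho=\sup_{\mathbf x_0\in\mathbb V}\limsup_{k\to\infty}\|\mathbf e_k\|_S^{1/k},\qquad
k(\varepsilon)=\min\{k:\|\mathbf e_k\|_S\le\varepsilon\|\mathbf e_0\|_S\ \text{ for all }\mathbf x_0\in\mathbb V\}.$$

In $\mathbb V$ a stationary iteration becomes

$$\mathbf e_{k+1}=T\mathbf e_k,\qquad T=I-M^{-1}S,$$

so $\rho$ is the spectral radius of $T$. It is convenient to introduce

$$K=S^{-1/2}MS^{-1/2},\qquad L=K^{-1}.$$

Then $I-L=S^{1/2}TS^{-1/2}$ is a contraction. If $\theta_i$ is an eigenvalue of $K$, then $|1-1/\theta_i|\le\rho$, and consequently

$$|\theta_i|\le\tau,\qquad i=1,\dots,n. \tag{2.4}$$

The exact iteration corresponds to $M=B$, for which $T$ is the matrix $H^*$ of [5]. In this case $I-L$ is symmetric and positive semidefinite, so

$$\tau_*=\lambda_{\max}(S^{-1}B),\qquad (\tau_*-1)\ell\le k_*(\varepsilon)\le\tau_*\ell+1. \tag{2.5}$$

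The last inequalities follow from $1-\rho\le\ln(1/\rho)\le 1/\rho-1$.

Two simple facts help to construct examples. The first is that **every pair $0\prec S\preceq B$ arises from a regular problem**. It suffices to take

$$(S/2)^{1/2}\mathbf x\ge\mathbf 1,\qquad -(S/2)^{1/2}\mathbf x\ge\mathbf 1,\qquad (B-S)^{1/2}\mathbf x\ge-\mathbf 1, \tag{2.6}$$

where $\mathbf 1=(1,\dots,1)^T$. Here $\mathbf x^*=\mathbf 0$. An example with $d<n$ unknowns can be enlarged by appending identity blocks to $S$, $B$ and $M$. This changes neither $\tau$ nor $k(\varepsilon)$.

The second fact concerns the $d\times d$ matrix $J$ that has ones on the first subdiagonal and zeros elsewhere.

**Lemma 2** *Let $f$ be a power series with nonnegative coefficients that converges on $[0,1]$. Then*

$$\|f(J)^k\|\le z^{1-d}f(z)^k\qquad\text{for }0<z\le1. \tag{2.7}$$

*In particular, suppose that $S$ is a multiple of $I$, that $T=f(J)$, and that $f(1/2)\le1-h/2$ with $0<h\le1$. If $d\le\ell$, then $k(\varepsilon)\le4\ell/h$.*

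*Proof* Let $c_j\ge0$ be the coefficients of $f^k$. Then $\|f(J)^k\|\le\sum_{j<d}c_j\le z^{1-d}\sum_jc_jz^j$. Taking $z=1/2$ gives $\|T^k\|\le2^{d-1}e^{-hk/2}$. Hence $k(\varepsilon)\le2(\ell+d-1)/h+1\le4\ell/h$. □

## 3 The Gauss–Seidel iteration

It costs nothing to include a relaxation parameter $0<\omega<2$. Let $D$ be the diagonal part of $B$. One SOR sweep corresponds to the lower triangular matrix $M$ that has the diagonal $D/\omega$ and agrees with $B$ below the diagonal. Thus

$$M+M^T=B+(2-\omega)D/\omega,\qquad \det M=\det(D/\omega). \tag{3.1}$$

With $Y=M^{-1}B$ we have $B-(I-Y)^TB(I-Y)=Y^T(M+M^T-B)Y\succ0$. So (1.4) holds for some $\eta<1$.

The proof below combines Hadamard's inequality with the determinant identity in (3.1). The same identity underlies Kahan's lower bound for SOR, see [17].

**Theorem 1** *On every regular problem the SOR iteration satisfies*

$$\tau_*+n-1\le\operatorname{trace}(S^{-1}B)\le\omega n\,\tau. \tag{3.2}$$

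*In particular, for the Gauss–Seidel iteration,*

$$\frac{\rho_*}{1-\rho_*}\le n\,\frac{\rho}{1-\rho}. \tag{3.3}$$

*For every $n$ and every value $\rho\in(0,1)$, equality in (3.3) is attained by a system of $2n+2$ inequalities.*

*Proof* The eigenvalues of $S^{-1}B$ are at least $1$, and the largest is $\tau_*$. This proves the left inequality in (3.2).

Let $U$ be a unitary matrix for which $U^*KU$ is triangular, with diagonal entries $\theta_i$. Let $\beta_i$ and $\delta_i$ be the diagonal entries of the positive definite matrices

$$U^*S^{-1/2}BS^{-1/2}U\qquad\text{and}\qquad U^*S^{-1/2}(D/\omega)S^{-1/2}U,$$

respectively. The first identity in (3.1) gives

$$\beta_i+(2-\omega)\delta_i=2\operatorname{Re}\theta_i\le2|\theta_i|. \tag{3.4}$$

The determinant of a positive definite matrix is at most the product of its diagonal entries [9]. So the second identity in (3.1) gives

$$\prod_i\delta_i\ge\frac{\det(D/\omega)}{\det S}=\det K=\prod_i|\theta_i| .$$

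Put $s_i=\delta_i/|\theta_i|$. The arithmetic–geometric mean inequality shows that $\sum_is_i\ge n$. By (3.4) and (2.4),

$$0<\beta_i\le|\theta_i|\big(2-(2-\omega)s_i\big)\le\tau\big(2-(2-\omega)s_i\big).$$

Summing over $i$ yields $\operatorname{trace}(S^{-1}B)\le\tau(2n-(2-\omega)n)=\omega n\tau$. For $\omega=1$, (3.2) reads $\tau_*-1\le n(\tau-1)$, which is (3.3).

To attain equality, let $t>0$ and consider the system

$$\mathbf x\ge\mathbf 1,\qquad -\mathbf x\ge\mathbf 1,\qquad t\,\mathbf 1^T\mathbf x\ge-tn,\qquad -t\,\mathbf 1^T\mathbf x\ge-tn. \tag{3.5}$$

It is regular, with $\mathbf x^*=\mathbf 0$, $S=2I$ and $B=2(I+t^2\mathbf 1\mathbf 1^T)$. Hence $\tau_*=1+nt^2$. For $\omega=1$ we have $M=2\big(I+t^2(I-J)^{-1}\big)$, where $J$ has order $n$. Therefore

$$T=t^2\big((1+t^2)I-J\big)^{-1}. \tag{3.6}$$

The only eigenvalue of $T$ is $t^2/(1+t^2)$, so $\tau=1+t^2$ and $\tau_*-1=n(\tau-1)$. □

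Letting $t\to\infty$ shows that $\sup\tau_*/\tau=n$. No inequality holds in the reverse direction. If $S=B$ then $\tau_*=1$, while the Gauss–Seidel iteration can be arbitrarily slow.

## 4 Stationary inner solvers

The accuracy $\eta$ restricts the numerical range of $L$ to the sector

$$\Sigma=\{re^{i\psi}: r\ge0,\ |\psi|\le\varphi\}.$$

This is the source of the exponent $a$.

**Lemma 3** *Let $M$ satisfy (1.4). Then $\mathbf v^*L\mathbf v\in\Sigma$ for all $\mathbf v\in\mathbb C^n$, and*

$$\tfrac12(K+K^T)\succeq\frac{1}{1+\eta}\,S^{-1/2}BS^{-1/2}. \tag{4.1}$$

*Consequently $\tau_*\le(1+\eta)\|K\|$.*

*Proof* Put $G=B^{1/2}M^{-1}B^{1/2}$, so that $\|I-G\|\le\eta$. The numerical range of $G$ lies in the disc $|\zeta-1|\le\eta$, which lies in $\Sigma$. The first claim follows because $L$ is congruent to $G$.

For real $\mathbf v$, put $\mathbf u=B^{1/2}S^{-1/2}\mathbf v$ and $\mathbf w=G^{-1}\mathbf u$. Then $\mathbf v^TK\mathbf v=\mathbf u^T\mathbf w$, and $\mathbf c=\mathbf u-\mathbf w$ satisfies $\|\mathbf c\|\le\eta\|\mathbf w\|$. Hence

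$$(1+\eta)\mathbf u^T\mathbf w-\|\mathbf u\|^2=\eta\|\mathbf w\|^2-(1-\eta)\mathbf w^T\mathbf c-\|\mathbf c\|^2\ge0,$$

which is (4.1). □

If $M$ is symmetric then $\|K\|=\max|\theta_i|\le\tau$, and we recover the bound $\tau_*\le(1+\eta)\tau$. Any larger gain must therefore come from the nonnormality of $K$.

The next lemma controls this effect by turning an exponentially large resolvent bound into a useful one. Its proof is a Phragmén–Lindelöf argument, of the type used in completeness theorems for sectorial operators [6]. We need the two-constants theorem [15] in the following form. Let $f$ be analytic near the closure of a Jordan domain. Suppose that $|f|\le\mu e^\sigma$ on a boundary arc and $|f|\le\mu$ on the rest of the boundary. Then $|f|\le\mu e^{\sigma\chi}$ at an interior point where the arc has harmonic measure $\chi$.

**Lemma 4** *Let $L$ have its numerical range in $\Sigma$. Suppose that, for some $r>0$ and $\sigma\ge1$, the matrix $L-\lambda I$ is nonsingular and*

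$$\|(L-\lambda I)^{-1}\|\le e^\sigma/r\qquad\text{whenever }|\lambda|\le r. \tag{4.2}$$

*Then*

$$\|L^{-1}\|\le\frac{4(2\sigma)^a}{\eta\, r}. \tag{4.3}$$

*Proof* Put $\delta=\tfrac r2(2\sigma)^{-a}$, and consider the shifted sector

$$\Omega=\{-\delta+se^{i\psi}:0<s<r/2,\ |\psi|<\varphi\}.$$

Since $\delta<r/2$, this domain contains $0$, and its closure lies in the disc $|\lambda|\le r$.

The straight sides of $\Omega$ are at distance at least $\delta\sin\varphi=\delta\eta$ from $\Sigma$. For a unit vector $\mathbf v$ we have $\|(L-\lambda I)\mathbf v\|\ge|\mathbf v^*L\mathbf v-\lambda|$. So on these sides the resolvent is bounded by $\mu=1/(\delta\eta)$. On the circular arc it is bounded by $e^\sigma/r\le\mu e^\sigma$.

The map $w=(2(\lambda+\delta)/r)^{1/a}$ takes $\Omega$ conformally onto the half disc $|w|<1$, $\operatorname{Re}w>0$. It takes $0$ to $1/(2\sigma)$. The harmonic measure of the semicircle is

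$$\frac2\pi\arg\frac{1+iw}{1-iw}.$$

At $w=1/(2\sigma)$ this equals $(4/\pi)\arctan(1/(2\sigma))\le2/(\pi\sigma)$. Apply the two-constants theorem to $\mathbf u^*(L-\lambda I)^{-1}\mathbf v$, for arbitrary unit vectors $\mathbf u$ and $\mathbf v$. The result is $\|L^{-1}\|\le\mu e^{2/\pi}<2\mu$, which is (4.3). □

**Theorem 2** *On every regular problem, every stationary $\eta$-accurate iteration satisfies*

$$\tau_*\le\frac{36}{\eta}\,n^a\,\tau, \tag{4.4}$$

$$k_*(\varepsilon)\le\frac{37}{\eta}\,\min\{n,\ell\}^a\,\big(k(\varepsilon)+\ell\big). \tag{4.5}$$

*Proof* We verify (4.2) in two different ways.

First take $r=1/(2\tau)$. Let $\Theta=U^*KU$ be an upper triangular Schur form of $K$. By (4.1), $\Theta+\Theta^*$ is positive definite. Its $2\times2$ principal minors, together with (2.4), show that

$$|\Theta_{ij}|\le2(\operatorname{Re}\theta_i\operatorname{Re}\theta_j)^{1/2}\le2\tau\qquad(i<j).$$

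So for $|\lambda|\le r$, the diagonal entries of $I-\lambda\Theta$ have modulus at least $1/2$, and the other entries have modulus at most $1$.

Compute a column of $(I-\lambda\Theta)^{-1}$ by back substitution. The first nonzero entry has modulus at most $2$, and each further entry at most triples the sum of the moduli. The same holds for the rows. Hence $\|(I-\lambda K)^{-1}\|\le2\cdot3^{n-1}$. On the circle $|\lambda|=r$,

$$\|(L-\lambda I)^{-1}\|=\frac{\|(I-\lambda K)^{-1}-I\|}{r}\le\frac{3^n}{r}.$$

The eigenvalues of $L$ have modulus at least $2r$, so this bound extends to the disc by the maximum principle. Lemmas 3 and 4, with $\sigma=n\ln3$, now give

$$\tau_*\le\frac{8(1+\eta)}{\eta}(2n\ln3)^a\,\tau\le\frac{36}{\eta}n^a\tau .$$

Next put $k=k(\varepsilon)$ and $r=1-e^{-\ell/(2k)}$. We know that $\|I-L\|\le1$ and $\|(I-L)^k\|\le e^{-\ell}$. For $|\lambda|\le r$, group the terms of the series

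$$(L-\lambda I)^{-1}=\sum_{j\ge0}(1-\lambda)^{-j-1}(I-L)^j$$

in blocks of length $k$. This shows that the series converges, and that its norm is at most

$$\sum_{j=0}^{k-1}(1-r)^{-j-1}\ \sum_{i\ge0}e^{-i\ell/2}=\frac{e^{\ell/2}-1}{r\,(1-e^{-\ell/2})}=\frac{e^{\ell/2}}{r}.$$

Thus (4.2) holds with $\sigma=\ell$. The inequality $1/(1-e^{-x})\le1+1/x$ gives $1/r\le2(1+k/\ell)$. So Lemmas 3 and 4 yield

$$\tau_*\le\frac{32}{\eta}\,\ell^a\,(1+k/\ell).$$

Finally, $\rho\le e^{-\ell/k}$ implies $\tau\le1+k/\ell$. Inserting this in (4.4) and combining the two estimates, we obtain

$$\tau_*\ell\le\frac{36}{\eta}\min\{n,\ell\}^a(k+\ell).$$

Now (4.5) follows from (2.5). □

Both bounds have the right order. The examples use a fractional difference matrix, whose inverse is a discrete analogue of fractional integration.

**Theorem 3** *Let $n\ge1$, $0<\eta<1$ and $\ell\ge1$ be given. Each of the inequalities*

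$$\tau_*\ge\frac{1-\eta^2}{3}\,n^a\,\tau,\qquad\quad k_*(\varepsilon)\ge\frac{1-\eta^2}{60}\,\min\{n,\ell\}^a\,\big(k(\varepsilon)+\ell\big) \tag{4.6}$$

*holds for some regular problem with $n$ unknowns and some stationary $\eta$-accurate iteration. In both cases $\tau$ can be taken arbitrarily large.*

*Proof* Let $1\le d\le n$ and $0<h\le(1-\eta^2)/6$. Using the binomial series, define the $d\times d$ matrices

$$L=h(I-J)^a,\qquad P=\tfrac12(L+L^T).$$

For $\mathbf v=(v_0,\dots,v_{d-1})^T\in\mathbb C^d$,

$$\mathbf v^*L\mathbf v=\frac h{2\pi}\int_0^{2\pi}(1-e^{i\psi})^a\,\Big|\sum_jv_je^{ij\psi}\Big|^2\,d\psi .$$

The function $(1-e^{i\psi})^a$ takes its values in $\Sigma$, vanishes only at the endpoints, and has modulus at most $2$. Hence $0\prec P\preceq2hI$, and the skew-symmetric matrix $Z=P^{-1/2}(L-P)P^{-1/2}$ satisfies $\|Z\|\le\tan\varphi$. Choose

$$S=I,\qquad M=L^{-1},\qquad B=\cos^2\!\varphi\;P^{-1}.$$

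Then $B\succeq S$, so this pair is realized by (2.6). Moreover $B^{1/2}M^{-1}B^{1/2}=\cos^2\!\varphi\,(I+Z)$, which gives

$$\|I-M^{-1}B\|_B^2\le\sin^4\!\varphi+\cos^4\!\varphi\tan^2\!\varphi=\eta^2 .$$

So the iteration is $\eta$-accurate. The only eigenvalue of $T=I-L$ is $1-h$, and therefore $\tau=1/h$.

The number $\mathbf 1^T(I-J)^a\mathbf 1$ is the coefficient of $z^{d-1}$ in $(1-z)^{a-2}$. It equals

$$\prod_{j=1}^{d-1}\Big(1+\frac{1-a}{j}\Big)\le e^{(1-a)(1+\ln d)}\le3d^{1-a}.$$

Thus $\lambda_{\min}(P)\le3hd^{-a}$, and

$$\tau_*=\frac{\cos^2\varphi}{\lambda_{\min}(P)}\ge\frac{(1-\eta^2)\,d^a}{3h}\ge2. \tag{4.7}$$

The choice $d=n$ proves the first inequality in (4.6).

For the second, take $d=\min\{n,\lfloor\ell\rfloor\}$ and enlarge the example to $n$ unknowns. We have $T=f(J)$ with $f(z)=1-h(1-z)^a$. This series has nonnegative coefficients, and $f(1/2)\le1-h/2$. Lemma 2 gives $k(\varepsilon)+\ell\le5\ell/h$, while (2.5) and (4.7) give $k_*(\varepsilon)\ge\tau_*\ell/2$. The ratio is at least $(1-\eta^2)d^a/30$, and $d\ge\min\{n,\ell\}/2$. □

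We can now complete the first row of Table 1.

**Corollary 1** *On every regular problem the Gauss–Seidel iteration satisfies*

$$k_*(\varepsilon)\le37\min\{n,\ell\}\big(k(\varepsilon)+\ell\big).$$

*For every $n$ and $\ell\ge1$ there are regular problems on which the reverse inequality holds with $1/20$ in place of $37$.*

*Proof* A Gauss–Seidel sweep is $\eta$-accurate for all $\eta$ close enough to $1$, so we may let $\eta\to1$ in (4.5).

For the converse, take (3.5) with $t\ge1$ and $d=\min\{n,\lfloor\ell\rfloor\}$ unknowns, and enlarge it to $n$ unknowns. By (3.6), Lemma 2 applies with $f(z)=t^2/(1+t^2-z)$ and $h=1/(1+t^2)$. Hence $k(\varepsilon)+\ell\le10t^2\ell$, whereas $k_*(\varepsilon)\ge dt^2\ell$. □

## 5 Arbitrary inner solvers

Krylov solvers such as LSQR do not have the form (1.4). We therefore assume nothing beyond (1.3). The inner errors may then transfer the error from a slow mode to a faster one, provided that the two rates differ by a factor smaller than $q$. A chain of such transfers produces an exponential gain, and nothing does better.

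The upper bound uses an indefinite quadratic form, in the manner of the cone conditions for invariant manifolds [13].

**Theorem 4** *Every regular problem has a starting point $\mathbf x_0\in\mathbb V$, $\mathbf x_0\ne\mathbf x^*$, from which every $\eta$-accurate iteration satisfies, for all $k$,*

$$\|\mathbf e_k\|_S\ge\big(1-\sqrt{qk/\tau_*}\,\big)\|\mathbf e_0\|_S, \tag{5.1}$$

*and, if $\tau_*>g$,*

$$\|\mathbf e_k\|_S\ge(1-g/\tau_*)^k\,\|\mathbf e_0\|_S. \tag{5.2}$$

*Conversely, let $1<p<q$ and $g'=(1+\eta)p^{n-1}$. There is a constant $c=c(p,\eta)$ with the following property. For every prescribed value $\tau_*>g'$ there are a regular problem and an $\eta$-accurate rule such that, for all $\mathbf x_0\in\mathbb V$ and $k\ge c\tau_*$,*

$$\|\mathbf e_k\|_S\le(1-g'/\tau_*)^{k-c\tau_*}\|\mathbf e_0\|_S. \tag{5.3}$$

*Proof* Choose coordinates in which $B=I$ and $S=\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_n)$, where

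$$1/\tau_*=\gamma_1\le\dots\le\gamma_n\le1 .$$

Let $\mathbf e_0$ be a small nonzero multiple of the first unit vector. By (2.2) and (2.3), the first coordinate of $\mathbf e_k$ differs from that of $\mathbf e_0$ by at most $\sqrt{qk}\,\|\mathbf e_0\|_S$. Multiplying by $\sqrt{\gamma_1}$ gives (5.1).

To prove (5.2), write

$$\boldsymbol\xi=\Gamma^{1/2}\mathbf e_k,\qquad \boldsymbol\xi'=\Gamma^{1/2}\mathbf e_{k+1},\qquad \tilde{\mathbf u}_k-\mathbf u_k=\eta\Gamma^{1/2}\boldsymbol\zeta.$$

Since $\mathbf u_k=-\Gamma\mathbf e_k$, the iteration and the condition (1.3) become

$$\xi_i'=(1-\gamma_i)\xi_i+\eta\gamma_i\zeta_i,\qquad \sum_i\gamma_i(\xi_i^2-\zeta_i^2)\ge0. \tag{5.4}$$

Let $j$ be the first index for which $\gamma_{j+1}\ge q\gamma_j$, and let $j=n$ if there is none. Then $\gamma_j\le q^{n-1}\gamma_1$, so

$$\kappa:=1-(1+\eta)\gamma_j\ge1-g/\tau_*>0 .$$

For $i\le j$ we have $\kappa+\eta\gamma_i\le1-\gamma_i$. The Cauchy–Schwarz inequality gives

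$$(1-\gamma_i)^2\xi_i^2=(\xi_i'-\eta\gamma_i\zeta_i)^2\le(1-\gamma_i)\big(\xi_i'^2/\kappa+\eta\gamma_i\zeta_i^2\big),$$

and hence

$$\xi_i'^2/\kappa\ge\kappa\xi_i^2+\eta\gamma_i(\xi_i^2-\zeta_i^2). \tag{5.5}$$

For $i>j$ we have $1-\gamma_i+\eta\gamma_i\le\kappa$. Now the same inequality gives $\xi_i'^2\le\kappa\big((1-\gamma_i)\xi_i^2+\eta\gamma_i\zeta_i^2\big)$, and hence

$$\xi_i'^2/\kappa\le\kappa\xi_i^2-\eta\gamma_i(\xi_i^2-\zeta_i^2). \tag{5.6}$$

Define $Q(\boldsymbol\xi)=\sum_{i\le j}\xi_i^2-\sum_{i>j}\xi_i^2$. Combining (5.4)–(5.6) shows that $Q(\boldsymbol\xi')\ge\kappa^2Q(\boldsymbol\xi)$. At the starting point $Q=\|\mathbf e_0\|_S^2$, and at every step $Q\le\|\mathbf e_k\|_S^2$. This proves (5.2).

For the converse, use (2.6) with $B=I$ and $S=\Gamma$, where $\gamma_i=p^{i-1}/\tau_*$. The rule removes the coordinates of the error one at a time.

Suppose that the first nonzero coordinate has index $i<n$. Let $R$ be the plane rotation through the angle $\varphi$. Multiply coordinates $i$ and $i+1$ of the exact step by $\cos\varphi\,R$, and leave the others unchanged. This step is $\eta$-accurate, because $\|\cos\varphi\,R-I\|=\sin\varphi$. It multiplies the corresponding pair of error coordinates by $I-\gamma_iW$, where

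$$W=\cos\varphi\;R\operatorname{diag}(1,p),\qquad \operatorname{trace}W=(1+p)\cos^2\!\varphi,\qquad \det W=p\cos^2\!\varphi .$$

The condition $p<q$ is equivalent to $(1+p)^2\cos^2\varphi<4p$. So $W$ has eigenvalues $\alpha\pm\beta\sqrt{-1}$, with $\beta>0$ depending only on $p$ and $\eta$.

By Lemma 1, the eigenvalues of $I-\gamma_iW$ have modulus at most $1$. Their arguments $\pm\vartheta$ therefore satisfy $\gamma_i\beta\le\vartheta<\pi$. Under repeated steps, coordinate $i$ is a damped cosine whose phase advances by $\vartheta$ each time. Hence it vanishes or changes sign within $1+\pi/(\gamma_i\beta)$ steps.

An exact step would preserve the sign of this coordinate. So, at the step where the change would occur, some convex combination of the exact and the rotated steps makes it zero. This combination is still $\eta$-accurate, and the coordinate remains zero afterwards.

Altogether, the first $n-1$ coordinates are removed within

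$$\sum_{i<n}\frac{1+\pi/\beta}{\gamma_i}\le c\,\tau_*,\qquad c=\Big(1+\frac\pi\beta\Big)\frac p{p-1},$$

steps, during which $\|\mathbf e_k\|_S$ does not increase. From then on take $\tilde{\mathbf u}_k=(1+\eta)\mathbf u_k$. Each such step multiplies the error by $1-g'/\tau_*$, which proves (5.3). □

Inequality (5.2) gives $\tau_*\le g\tau$, a bound that is trivial when $\tau_*\le g$. Letting $p\to q$ in (5.3) then shows that $\sup\tau_*/\tau=g$.

At a finite tolerance, (5.1) gives $\tau_*\le3q\,k(\varepsilon)$, and (5.2) gives $\tau_*\le g(1+k(\varepsilon)/\ell)$. Hence

$$k_*(\varepsilon)\le\min\{g,3q\ell\}\big(k(\varepsilon)+\ell\big)+1 .$$

In (5.3) we have $k(\varepsilon)\le c\tau_*+\ell\tau_*/g'+1$. So, as $\tau_*\to\infty$, the lower limit of $k_*(\varepsilon)/(k(\varepsilon)+\ell)$ is at least $\frac12\min\{g',\ell/c\}$. For fixed $p$ and large $n$ this has order $\ell$, which completes Table 1. The extremal rule uses knowledge of the error. It establishes sharpness, and is not proposed as an algorithm.

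Without regularity, a weaker comparison is still available. It follows from (2.2) and the standard estimate for gradient steps, e.g., [3].

**Proposition 1** *Let $\mathbf b$ and $\mathbf x_0$ be arbitrary. Let $\mathbf x_k$ be generated by an $\eta$-accurate iteration and $\hat{\mathbf x}_j$ by (1.2), both starting at $\mathbf x_0$. Then, for $j\ge1$,*

$$F(\hat{\mathbf x}_j)-F(\mathbf x_k)\le\frac{qk}{j}\big(F(\mathbf x_0)-F(\mathbf x_k)\big).$$

*Proof* Convexity and (2.1) with $\eta=0$ give, for every $\mathbf x$,

$$F(\hat{\mathbf x}_{i+1})-F(\mathbf x)\le\|\mathbf x-\hat{\mathbf x}_i\|_B^2-\|\mathbf x-\hat{\mathbf x}_{i+1}\|_B^2 .$$

Sum over $i<j$ and use the monotonicity of $F(\hat{\mathbf x}_i)$. Then take $\mathbf x=\mathbf x_k$ and apply (2.2). □

## 6 A numerical example

Consider (3.5) with $t=1$, so that all entries of $A$ are $0$ or $\pm1$. Any ball of radius less than $1$ about the origin can serve as $\mathbb V$. The iteration matrices of the exact method and of the Gauss–Seidel method are

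$$\frac{\mathbf 1\mathbf 1^T}{n+1}\qquad\text{and}\qquad(2I-J)^{-1},$$

with spectral radii $n/(n+1)$ and $1/2$, respectively.

The entries of Table 2 are evaluated from formulas. The exact method needs $\lceil\ell/\ln(1+1/n)\rceil$ iterations. The Gauss–Seidel column is the upper bound obtained from (2.7) with $f(z)=1/(2-z)$ and the listed value of $z$.

**Table 2** Iterations needed to reduce the error by $10^{-8}$ from the worst starting point in $\mathbb V$

| $n$ | Exact steps | Gauss–Seidel, at most | $z$ |
|---|---|---|---|
| 10 | 194 | 56 | 1/4 |
| 100 | 1852 | 204 | 2/3 |
| 1000 | 18430 | 1289 | 7/8 |

For $n=1000$ the sweeps are more than fourteen times faster, although they require no factorization. As Corollary 1 indicates, the gain is now limited by $\ell\approx18.4$ rather than by $n$. The mechanism can be read from the two matrices. Exact steps keep the error on the slow direction $\mathbf 1$. The sweeps shift it along the coordinates until it leaves through the last one.

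## 7 Concluding remarks

On regular problems, exact steps are nearly optimal when compared with symmetric inner solvers. Against nonsymmetric solvers they can lose by a factor that grows with the dimension. For stationary solvers, the exponent of this growth is determined by the angle $\arcsin\eta$, the largest angle allowed between the exact and the inexact step. These are extremal results, and they do not claim that inexact steps are faster on typical data.

The proofs use only the pair $0\prec S\preceq B$. They therefore apply to any symmetric positive definite system with two blocks, in which the block $B$ is treated inexactly, the other block is solved exactly, and $S$ is the Schur complement. In particular, Theorem 1 is a sharp comparison between pointwise and exact relaxation of one block that needs no sign conditions.

Degenerate and consistent systems are covered here only by Proposition 1. Whether the bounds of Table 1 extend to them remains open, as does the largest gain attainable by a fixed number of LSQR steps.
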